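# On the Termination of Difference-Based Infeasibility Detection in the Douglas-Rachford and Proximal-Point Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Banjac and Lygeros showed that the differences of the Douglas-Rachford and proximal-point iterates converge to infeasibility certificates for quadratic problems with an arbitrary closed convex constraint set in a Hilbert space. They concluded that the standard termination criterion extends to this setting. We show that the criterion, which evaluates the support function at the (projected) difference of dual iterates, may never be met. This happens for a parabolic constraint in $\mathbb R^3$ and for the unit cube of $\ell^2$.

We then determine how far the criterion does extend. It is eventually met whenever the distance to feasibility exceeds the largest jump $\kappa$ of the support function. In finite dimensions, allowing any initial point and one auxiliary constraint set with $\kappa=0$, this threshold is exact for every semialgebraic set and for every set with $\kappa=+\infty$. For the remaining finite-dimensional sets it is exact up to an arbitrarily small perturbation of the set, and an example shows that the perturbation cannot be omitted.

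## 1 Introduction

Solvers built on the Douglas-Rachford or the proximal-point algorithm recognize an infeasible problem from the way their iterates diverge. The difference $\delta y_n$ of two consecutive dual iterates serves as a candidate certificate, and the solver stops once this candidate passes a test. The test was proposed in [BGSB19] for constraints $Ax\in C$, where $C$ is the product of a compact convex set and a translated closed convex cone. Variants of it are used in [SBG+20, GCG19, HTP19, BPMS26].

The authors in [BL21] proved that $\delta y_n$ still converges to a certificate when $C$ is any nonempty closed convex subset of a Hilbert space, and inferred that the test extends as well. More general objectives are treated in [Ban21], and convergence rates are given in [LRY19, ADLL24, PR23]. These results describe the limit of $\delta y_n$, or the distance to it in norm. The test, however, evaluates the support function of $C$, which is only lower semicontinuous. The subsets of $\mathbb R^m$ whose support function is continuous on a closed domain were characterized in [DL24]. We know of no earlier work on whether a discontinuity can prevent termination.

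This paper answers that question for both algorithms and all parameter values. Let $d$ be the distance between $\operatorname{ran}A$ and $C$, and let $\kappa(C)$ be the largest jump of the support function on the unit ball. We obtain the following results.

- The test is eventually passed if $d>\kappa(C)$. Applied to $y_n$ instead of $\delta y_n$, it is eventually passed whenever $d>0$.
- With a small tolerance, the test can fail forever on problems with one variable, started at the origin, with $d$ arbitrarily large. One example has a parabolic constraint in $\mathbb R^3$ and another has box constraints in $\ell^2$.
- Our main result is a matching lower bound for every individual set $D\subseteq\mathbb R^m$ that is semialgebraic or has $\kappa(D)=+\infty$. From suitable initial points, the test fails forever on problems with $d$ approaching $\kappa(D)$, whose constraint set is a translate of $D\times B$ with $\kappa(B)=0$. For other sets in $\mathbb R^m$ this holds after an arbitrarily small perturbation, and it can be false without one.
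- The limit formula in [BL21, Prop. 3.2(iv)] holds precisely for the sets with $\kappa=0$. The certificate results that [BL21] derives from it remain true, and we supply the missing argument.

Section 2 states the problem and the test, and Section 3 studies the quantity $\kappa$. Section 4 proves the results for the Douglas-Rachford algorithm, and Section 5 transfers them to the proximal-point algorithm.

### 1.1 Notation

All spaces are real Hilbert spaces, with inner product $\langle\cdot\mid\cdot\rangle$ and closed unit ball $\mathbb B$. We write $\delta s_{n+1}:=s_{n+1}-s_n$, and $d_H$ for the Hausdorff distance. For $\nu>0$, we let $\mathcal O_\nu$ be the class of sequences with $s_n=O(n^{-\nu})$ and $\delta s_n=O(n^{-\nu-1})$.

A nonempty closed convex set $D$ has projection $P_D$, normal cone operator $N_D$, recession cone $\operatorname{rec}D$, and support function $\sigma_D$. The polar of its recession cone is
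$$K_D:=(\operatorname{rec}D)^\ominus=\overline{\operatorname{dom}\sigma_D}.$$
Recall that $y\in N_Dz$ if and only if $z\in\partial\sigma_D(y)$, and that then $\sigma_D(y)=\langle z\mid y\rangle$. For standard convex analysis we refer to [Roc70, BC17].

## 2 Problem of Interest

As in [BL21], we study the problem
$$\underset{x\in\mathcal H_1}{\text{minimize}}\quad \tfrac12\langle Qx\mid x\rangle+\langle q\mid x\rangle\qquad\text{subject to}\quad Ax\in C. \tag{1}$$
Here $Q\colon\mathcal H_1\to\mathcal H_1$ and $A\colon\mathcal H_1\to\mathcal H_2$ are bounded linear operators with closed ranges, $Q$ is monotone and self-adjoint, and $C\subseteq\mathcal H_2$ is nonempty, closed, and convex. The *gap* of the problem is
$$d:=\inf\{\|Ax-z\| : x\in\mathcal H_1,\ z\in C\},$$
and the problem is *strongly infeasible* if $d>0$.

### 2.1 Termination Criterion

Any $y$ with $A^*y=0$ and $\sigma_C(y)<0$ certifies strong infeasibility [BGSB19, Prop. 3.1]. The criterion discussed in [BL21, §4] checks these conditions at $\delta y_n$. Since $\sigma_C=+\infty$ outside $K_C$, it is natural to project the candidate first, as is done for boxes in [Ban26, §7.2]. We therefore set $\hat y_n:=P_{K_C}\delta y_n$, fix a tolerance $\varepsilon>0$, and consider the criterion
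$$\|A^*\hat y_n\|\le\varepsilon\|\hat y_n\|\qquad\text{and}\qquad\sigma_C(\hat y_n)<0. \tag{2}$$
If $\delta y_n$ itself satisfies these inequalities, then $\hat y_n=\delta y_n$. Our negative results thus cover the unprojected criterion too.

For $\hat y_n\neq0$ we define
$$S_n:=\sigma_C(\hat y_n)/\|\hat y_n\|.$$
Our counterexamples keep $S_n$ above a positive constant. They are therefore unaffected if the second inequality in (2) is relaxed by a sufficiently small tolerance.

### 2.2 Jumps of the Support Function

For a nonempty closed convex set $D$ and $u\in\operatorname{dom}\sigma_D$, define
$$j_D(u):=\inf_{\rho>0}\ \sup_{u'\in K_D\cap(u+\rho\mathbb B)}\sigma_D(u')-\sigma_D(u),\qquad \kappa(D):=\sup_{u\in\mathbb B\cap\operatorname{dom}\sigma_D}j_D(u).$$
Both quantities lie in $[0,+\infty]$ and are invariant under translations of $D$. Also, $j_D(tu)=tj_D(u)$ for $t>0$. It follows that $\kappa(D)=0$ if and only if the restriction of $\sigma_D$ to $K_D$ is finite and continuous. This is the case for the sets in [BGSB19]. If $\kappa(B)=0$, then $\kappa(D\times B)=\kappa(D)$.

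## 3 Auxiliary Results

Throughout this section $D$ is nonempty, closed, and convex. By [DL24, Thm. 3.10], a set $D\subseteq\mathbb R^m$ has $\kappa(D)=0$ if and only if it is a Hausdorff limit of sums of a compact convex set and a closed convex cone. We begin with a quantitative version of that theorem.

**Proposition 3.1.** Let $D\subseteq\mathbb R^m$ and $D_R:=(D\cap R\mathbb B)+\operatorname{rec}D$. Then

(i) $\kappa(D)=\lim_{R\to\infty}d_H(D,D_R)$.

(ii) If $\kappa(D)=+\infty$, then $j_D(0)=+\infty$. If $0<\kappa(D)<+\infty$, then $j_D(\bar y)=\kappa(D)$ for some unit vector $\bar y$.

*Proof.* For large $R$ the functions $\sigma_R:=\sigma_{D\cap R\mathbb B}$ are continuous, and they increase to $\sigma_D$. Hence
$$h_R:=d_H(D,D_R)=\sup_{u\in K_D\cap\mathbb B}\big(\sigma_D(u)-\sigma_R(u)\big)$$
decreases to some $h\in[0,+\infty]$. If $h_R$ is finite, then $\sigma_R\le\sigma_D\le\sigma_R+h_R\|\cdot\|$ on $K_D$. Thus $\kappa(D)\le h$, which settles the case $j_D(0)=+\infty$.

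Otherwise $\sigma_D$ is bounded on $K_D\cap\mathbb B$, so $h$ is finite. Choose $R_k\to\infty$ and $u_k\to u$ in $K_D\cap\mathbb B$ with $\sigma_D(u_k)-\sigma_{R_k}(u_k)\to h$. For each fixed $R$ we get $\liminf\sigma_D(u_k)\ge h+\sigma_R(u)$. Letting $R\to\infty$ gives $j_D(u)\ge h$, so $j_D(u)=\kappa(D)=h$. If $h>0$, homogeneity forces $\|u\|=1$. ∎

Suppose that $\frac1ns_n\to\delta s$. Then $\frac1n(s_n-P_Ds_n)\to P_{K_D}\delta s$ by [BL21, Prop. 3.2(iii)]. Part (iv) of the same proposition asserts that
$$\tfrac1n\langle P_Ds_n\mid s_n-P_Ds_n\rangle\to\sigma_D(P_{K_D}\delta s). \tag{3}$$
This fails for $D=\{(a,b):a^2\le2b\}$ and
$$s_n=(n^{1/3},\tfrac12n^{2/3})+n^{1/2}(n^{1/3},-1).$$
Indeed, the first summand is $P_Ds_n$ and $\delta s=0$, but the left-hand side of (3) equals $\frac12n^{1/6}$.

**Proposition 3.2.** Relation (3) holds for all sequences such that $\frac1ns_n$ converges if and only if $\kappa(D)=0$.

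*Proof.* The left-hand side of (3) is the value of $\sigma_D$ at $\frac1n(s_n-P_Ds_n)\in K_D$. Hence $\kappa(D)=0$ is sufficient.

If $j_D(u)>\eta>0$, choose $u_k\to u$ in $K_D$ with $\sigma_D(u_k)>\sigma_D(u)+\eta$. For fixed $k$ we have $u_k-\frac1nP_D(nu_k)\to u_k$. By lower semicontinuity, $\sigma_D$ exceeds $\sigma_D(u)+\eta$ at these points for all $n\ge n_k$, and we may take $n_k$ strictly increasing. Setting $s_n:=nu_k$ for $n_k\le n<n_{k+1}$ gives $\delta s=u$ and violates (3). ∎

To exploit a jump with actual iterates, we need a ray along which the gradient of $\sigma_D$ varies slowly. Let $D\subseteq\mathbb R^m$. We call a unit vector $\bar y\in\operatorname{dom}\sigma_D$ *regular* if there exist $w\perp\bar y$ and $\nu\in\left]0,1\right[$ with two properties. First, for all large $s$, the point $s\bar y+w$ lies in $\operatorname{int}K_D$ and $\sigma_D$ is differentiable there. Second, $\zeta(s):=\nabla\sigma_D(s\bar y+w)$ is twice continuously differentiable for large $s$, with
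$$\zeta'(s)=O(s^{-\nu}),\qquad\zeta''(s)=O(s^{-\nu-1}). \tag{4}$$

If $\bar y\in\operatorname{dom}\sigma_D$ and the line $w+\mathbb R\bar y$ meets $\operatorname{int}K_D$, then sublinearity and lower semicontinuity give
$$s^{-1}\sigma_D(s\bar y+w)\to\sigma_D(\bar y)\qquad\text{as }s\to\infty. \tag{5}$$
By convexity, the derivative $\langle\zeta(s)\mid\bar y\rangle$ of $s\mapsto\sigma_D(s\bar y+w)$, where defined, has the same limit.

**Proposition 3.3.** Let $D\subseteq\mathbb R^m$ with $\operatorname{int}K_D\ne\emptyset$, and let $\bar y\in\operatorname{dom}\sigma_D$ be a unit vector.

(i) If $D$ is semialgebraic, then $\bar y$ is regular.

(ii) For every $\eta>0$, there is a closed convex set $D'$ with $d_H(D,D')\le\eta$ for which $\bar y$ is regular and $j_{D'}(\bar y)\ge j_D(\bar y)-\eta$.

(iii) The vector $(0,1)\in\mathbb R^m\times\mathbb R$ is regular for $D\times\{0\}$, and the jump there equals $j_D(0)$.

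*Proof.* (i): The points of $\operatorname{int}K_D$ at which $\sigma_D$ is not differentiable form a semialgebraic null set. By Fubini's theorem, some line $w+\mathbb R\bar y$ with $w\perp\bar y$ meets $\operatorname{int}K_D$ and contains a null, hence finite, set of such points. Thus $\zeta$ is defined and semialgebraic for large $s$.

Take $u=s_0\bar y+w$, $\rho>0$, and $M$ such that $\sigma_D\le M$ on $u+\rho\mathbb B$. Since $\zeta(s)\in D$, we obtain from (5) that
$$\rho\|\zeta(s)\|\le M-\langle\zeta(s)\mid u\rangle=M-\sigma_D(s\bar y+w)+(s-s_0)\langle\zeta(s)\mid\bar y\rangle=o(s).$$
By Puiseux's theorem, a semialgebraic function of one variable is given for large $s$ by a convergent series in descending powers of $s^{1/k}$, for some integer $k\ge2$. The exponents in the series for $\zeta$ are at most $1-1/k$. Termwise differentiation gives (4) with $\nu=1/k$.

(ii): Choose $z\in D$ with $\langle z\mid\bar y\rangle>\sigma_D(\bar y)-\eta$. Let $p:=z+\eta\bar y$ and $D':=\overline{\operatorname{conv}}(D\cup\{p\})$. Then $d_H(D,D')\le\eta$ and
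$$\sigma_{D'}=\max\{\sigma_D,\langle p\mid\cdot\rangle\},\qquad\sigma_D(\bar y)<\langle p\mid\bar y\rangle\le\sigma_D(\bar y)+\eta.$$
This gives the bound on the jump. Take any $w\perp\bar y$ for which $w+\mathbb R\bar y$ meets $\operatorname{int}K_D$. By (5), $\sigma_{D'}=\langle p\mid\cdot\rangle$ near $s\bar y+w$ for all large $s$, so $\zeta$ is constant.

(iii): The support function is $(u,s)\mapsto\sigma_D(u)$. Take $w=(u,0)$, where $u\in\operatorname{int}K_D$ is a point of differentiability of $\sigma_D$. Again $\zeta$ is constant. ∎

## 4 Douglas-Rachford Algorithm

Fix $\alpha\in\left]0,2\right[$. Applied to problem (1), the algorithm reads [BL21, §4]
$$\begin{aligned}
\tilde x_n&=\operatorname*{argmin}_x\big(\tfrac12\langle Qx\mid x\rangle+\langle q\mid x\rangle+\tfrac12\|x-x_n\|^2+\tfrac12\|Ax-z_n+y_n\|^2\big),\\
x_{n+1}&=x_n+\alpha(\tilde x_n-x_n),\\
v_{n+1}&=v_n+\alpha(A\tilde x_n-z_n),
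\end{aligned}$$
where $z_n:=P_Cv_n$ and $y_n:=v_n-z_n$. Writing $r_n:=Ax_n-z_n$ and eliminating $\tilde x_n$, we obtain
$$\delta y_{n+1}=r_{n+1}-(1-\alpha)r_n, \tag{6a}$$
$$\alpha(Qx_n+q+A^*y_n)=-(Q+\operatorname{Id})\delta x_{n+1}-A^*(\delta z_{n+1}+\delta y_{n+1}), \tag{6b}$$
$$y_n\in N_Cz_n. \tag{6c}$$
Conversely, any sequences satisfying (6) form a run of the algorithm, with $v_n=z_n+y_n$ and $\tilde x_n=x_n+\alpha^{-1}\delta x_{n+1}$.

The next result is contained in [BL21, Cor. 4.2 & Prop. 4.3], and its proof does not use (3).

**Fact 4.1.** The sequence $(\delta x_n,\delta z_n,\delta y_n)$ converges strongly. Its limit $(\delta x,\delta z,\delta y)$ satisfies $\delta z=A\delta x\in\operatorname{rec}C$, $Q\delta x=0$, and $A^*\delta y=0$.

We first give a sufficient condition for termination. The identities for $\delta y$ in part (i) are known [BL21, Ban21]. We include a proof of (i) because [BL21] obtains the limit from (3).

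**Proposition 4.2.** The following hold for every initial point.

(i) $\sigma_C(\frac1ny_n)\to\sigma_C(\delta y)=-\alpha d^2$, and $\|\delta y\|=\alpha d$.

(ii) If $d>0$, then $-d\le\liminf S_n\le\limsup S_n\le\kappa(C)-d$. In particular, if $d>\kappa(C)$, then (2) holds for all large $n$.

(iii) If $d>0$, then (2) with $y_n$ in place of $\hat y_n$ holds for all large $n$.

*Proof.* (i): By (6a), $\alpha r_n=\delta y_{n+1}+\delta z_{n+1}-A\delta x_{n+1}\to\delta y$. By (6b), $g_n:=Qx_n+A^*y_n$ converges to some $g$. Since $\langle g_n\mid\delta x\rangle=\langle y_n\mid\delta z\rangle\le0$, we have $\langle g\mid\delta x\rangle\le0$. Monotonicity of $Q$ gives
$$\sigma_C(y_n)=\langle z_n\mid y_n\rangle\le\langle g_n\mid x_n\rangle-\langle r_n\mid y_n\rangle.$$
Dividing by $n$, and then using $A^*\delta y=0$ and lower semicontinuity, we get
$$\limsup\sigma_C(\tfrac1ny_n)\le-\alpha^{-1}\|\delta y\|^2=\lim\langle z_n\mid\delta y\rangle\le\sigma_C(\delta y)\le\liminf\sigma_C(\tfrac1ny_n).$$
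Hence all these terms are equal. Moreover, $d\le\lim\|r_n\|=\alpha^{-1}\|\delta y\|$. The reverse inequality follows from $\langle Ax-z\mid\delta y\rangle\ge\alpha^{-1}\|\delta y\|^2$, which holds for all $x$ and all $z\in C$.

(ii): Combine (i) with $\hat y_n\in K_C$, $\hat y_n\to\delta y$, $A^*\delta y=0$, and $j_C(\delta y)\le\alpha d\,\kappa(C)$.

(iii): The criterion is positively homogeneous, so we may apply (i) to $\frac1ny_n\to\delta y$. ∎

The restriction $d>\kappa(C)$ is already needed for the following elementary sets:
$$\begin{aligned}
D_1&:=\{(a,b,c)\in\mathbb R^3:a^2\le2b,\ c\ge1\},\\
D_2&:=\{z\in\ell^2:0\le z_i\le1\text{ for all }i\},\\
D_3&:=\{(a,b,c)\in\mathbb R^3:a^2\le2bc,\ c\ge1\}.
\end{aligned}$$
For these sets, taking differences over longer windows does not help.

**Proposition 4.3.** We have $\kappa(D_1)=\kappa(D_2)=+\infty$ and $\kappa(D_3)=1$. Let $D$ be one of these sets and let $0<d<\kappa(D)$. There is a problem (1) with gap $d$, $\mathcal H_1=\mathbb R$, $Q>0$, and $C$ a translate of $D$, such that the run from $(x_0,v_0)=0$ satisfies
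$$\inf_{n>k\ge0}\ \frac{\sigma_C\big(P_{K_C}(y_n-y_k)\big)}{\|P_{K_C}(y_n-y_k)\|}>0.$$
In particular, (2) never holds. For $D_1$ and $D_2$, all these ratios equal $+\infty$.

*Proof.* For $D_1$ and $D_3$, let $p=(1,\frac12,1)$, $\bar y=(0,0,-1)$, and $w=(1,-1,0)/\sqrt2$. For $D_2$, let $p=0$ and $\bar y=(-1,0,0,\dots)$, and let $w$ be the unit vector in the direction of $-(0,\frac12,\frac13,\dots)$. In each case $\bar y$ and $w$ are orthonormal, and $\bar y$ and $\bar y+w$ belong to $N_Dp$. For $t>0$, put $u_t:=P_{K_D}(\bar y-tw)$, which tends to $\bar y$ as $t\downarrow0$.

For $D_1$ we have $u_t=(-t/\sqrt2,0,-1)$. For $D_2$ we have $K_D=\ell^2$ and $u_t=\bar y-tw$. In both cases $\sigma_D(u_t)=+\infty$, so $\kappa(D)=+\infty$.

For $D_3$, consider the self-dual cone $\mathcal R:=\{(a,b,c):a^2\le2bc,\ b,c\ge0\}$. Since $\mathcal R+(0,0,1)\subseteq D_3\subseteq\mathcal R$, we have $K_D=-\mathcal R$ and $-\|\cdot\|\le\sigma_D\le0$ on $K_D$. Hence $\kappa(D_3)\le1$. Because $\bar y-tw\notin K_D$, the point $u_t=(a,b,c)$ satisfies $a^2=2bc$. It is not a multiple of $\bar y$, since that would force $u_t=\bar y$ and $-w\in\mathcal R$. Thus $b<0$, and $(a,-c,-b)/|b|$ is a point of $D_3$ orthogonal to $u_t$. It follows that $\sigma_D(u_t)=0$, whereas $\sigma_D(\bar y)=-1$. So $\kappa(D_3)=1$, and in all three cases
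$$\sigma_{D-p}(u_t)/\|u_t\|\to\kappa(D)\qquad\text{as }t\downarrow0. \tag{7}$$

Let $0<\theta\le d$ and $\mu:=2/\alpha>1$, and consider the data
$$Q=2\mu,\qquad q=2\theta,\qquad Ax=\mu xw,\qquad C=D-p-d\bar y-\theta w.$$
We look for a run of the form
$$x_n=\xi_n-\theta/\mu,\qquad z_n=-d\bar y-\theta w,\qquad y_n=(1+\alpha n)d\,\bar y+t_nw.$$
It starts at the origin if $(\xi_0,t_0)=(\theta/\mu,\theta)$. With $\lambda:=(2-\alpha)/(2+\alpha)$, relations (6a) and (6b) reduce to
$$\begin{pmatrix}\xi_{n+1}\\t_{n+1}\end{pmatrix}=\left[\lambda\operatorname{Id}+\frac{1-\lambda}{1+\mu}\begin{pmatrix}-1&-1\\1&1\end{pmatrix}\right]\begin{pmatrix}\xi_n\\t_n\end{pmatrix}. \tag{8}$$
The second matrix is nilpotent, so
$$t_n=\tfrac\theta\mu\lambda^{n-1}\big(\mu\lambda+n(1-\lambda)\big),\qquad\delta t_{n+1}=-\tfrac\theta\mu(1-\lambda)\lambda^{n-1}\big((\mu-1)\lambda+n(1-\lambda)\big).$$
Thus $t_n$ decreases strictly from $\theta$ to $0$. As $\theta\le d$, this verifies (6c). The gap equals $d$ by Prop. 4.2(i).

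Each $y_n-y_k$ is a positive multiple of $\bar y-tw$ for some $0<t\le\theta/(\alpha d)$, and
$$\sigma_C(u_t)\ge\sigma_{D-p}(u_t)-(d+\theta)\|u_t\|.$$
By (7), the claim holds for sufficiently small $\theta$. ∎

These examples rely on a corner at which the iteration is affine. For a general set we prescribe the iterates first, and then construct an auxiliary constraint that makes them an exact run. The last step of the construction adapts the classical interpolation of cyclically monotone data [Roc70, Thm. 24.8].

**Proposition 4.4.** Let $E$ be a Euclidean space, $\nu\in\left]0,1\right[$, and $\eta>0$. Let $(u_n)$ and $(w_n)$ be sequences in $E$ with $(\delta u_n)\in\mathcal O_\nu$ and $w_n=w+O(2^{-n})$. On $\mathcal H_1=E\times\mathbb R$, define
$$Q=0,\qquad q=(-w,0),\qquad A(x,\xi)=\big(x,(x,\xi,0)\big).$$
Then there exist a closed convex set $B\subseteq E\times\mathbb R^2$ and sequences $(x_n,\xi_n)$, $(z_n')$, and $(y_n')$ with the following properties.

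(i) For all large $n$, relations (6a) and (6b) hold with $(x_n,\xi_n)$, $(u_n,z_n')$, and $(w_n,y_n')$ in the roles of $x_n$, $z_n$, and $y_n$.

(ii) $\delta y_n'$ converges to a vector of norm at most $2\alpha\eta$.

(iii) $y_n'\in N_Bz_n'$ for all large $n$, and $\kappa(B)=0$.

*Proof.* We construct $z_n'=(a_n,t_n,\psi_n)$ and $y_n'=(b_n,-\chi_n,-\rho_n)$ in three steps.

*Step 1: the first two components.* Let $r_n$ solve $r_{n+1}=(1-\alpha)r_n+\delta w_{n+1}$, and put $x_n:=u_n+r_n$. Then $(u_n,w_n)$ satisfies (6a). Since $r_n$ decays geometrically, $(\delta x_n)\in\mathcal O_\nu$. Set $f_n':=-n^{-\nu/2}$, and let $f_n$ and $\xi_n$ solve
$$\begin{aligned}
2\delta f_{n+1}+\alpha f_n&=-\alpha(w_n-w)-\delta w_{n+1}-\delta u_{n+1}-2\delta x_{n+1},\\
2\delta f'_{n+1}+\alpha f'_n&=-2\delta\xi_{n+1}.
\end{aligned} \tag{9}$$
Define
$$\begin{aligned}
a_n&:=x_n-\alpha^{-1}\delta f_{n+1},& b_n&:=f_n+\alpha^{-1}\delta f_{n+1},\\
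t_n&:=\xi_n-\alpha^{-1}\delta f'_{n+1},& -\chi_n&:=f'_n+\alpha^{-1}\delta f'_{n+1}.
\end{aligned}$$
Substitution shows that these components satisfy (6a), and that (6b) is exactly (9).

The first line of (9) has the form $f_{n+1}=(1-\alpha/2)f_n+e_n$ with $(e_n)\in\mathcal O_\nu$. Convolution with a decaying geometric sequence preserves polynomial decay. Applying this to $f_n$ and to $\delta f_n$ gives $(f_n)\in\mathcal O_\nu$. Consequently, for some $c>0$,
$$\delta a_n=O(n^{-\nu}),\quad(b_n)\in\mathcal O_\nu,\quad\delta t_n\sim cn^{-\nu/2},\quad\chi_n\sim n^{-\nu/2},\quad\delta\chi_n<0\text{ for large }n. \tag{10}$$

*Step 2: the last component.* Write $\mathbf a_n:=(a_n,t_n)$ and $\mathbf b_n:=(b_n,-\chi_n)$. By (10), $\omega_n:=\langle\delta\mathbf a_{n+1}\mid\mathbf b_n\rangle=O(n^{-\nu})$. Choose $n_1$ with $\sum_{n\ge n_1}|\omega_n|/n\le\alpha^2\eta^2/8$. Starting from $\psi_{n_1}=\eta$ and $\rho_{n_1}=\alpha\eta n_1$, define
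$$\delta\psi_{n+1}=\omega_n/\rho_n,\qquad\delta\rho_{n+1}=\psi_{n+1}-(1-\alpha)\psi_n. \tag{11}$$
The second equation is (6a) for the zero row of $A$, and this row does not enter (6b). This proves (i). Induction gives
$$|\psi_n-\eta|\le\tfrac14\alpha\eta,\qquad|\delta\rho_{n+1}-\alpha\eta|\le\tfrac12\alpha\eta,\qquad|\rho_n-\alpha\eta n|\le\tfrac12\alpha\eta n.$$
Hence $\psi_n$ converges to some $\psi\in\left]0,2\eta\right]$, and $\delta y_n'\to(0,0,-\alpha\psi)$. This proves (ii).

*Step 3: the set.* Let $g_n:=\mathbf b_n/\rho_n$. The $E$-component of $\delta g_{n+1}$ is $O(n^{-\nu-2})$. For large $n$, its last component is
$$\frac{\chi_n}{\rho_n}-\frac{\chi_{n+1}}{\rho_{n+1}}\ge\frac{\chi_n\,\delta\rho_{n+1}}{\rho_n\rho_{n+1}}\ge c'n^{-\nu/2-2}$$
with $c'>0$. Together with (10), this yields $n_2\ge n_1$ such that $\delta g_{n+1}$, $\delta\mathbf a_{n+1}$, and $-g_n$ all lie in the self-dual cone $L:=\{(a,t):\|a\|\le t\}$ for $n\ge n_2$. Define
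$$B:=\overline{\operatorname{conv}}\big(\{z_n':n\ge n_2\}+L\times\{0\}\big).$$
We have $y_n'=\rho_n(g_n,-1)$, and $\delta\psi_{i+1}=\langle\delta\mathbf a_{i+1}\mid g_i\rangle$ by (11). For $k,n\ge n_2$ it follows that
$$\rho_n^{-1}\langle z_k'-z_n'\mid y_n'\rangle=\begin{cases}-\sum_{i=n}^{k-1}\langle\delta\mathbf a_{i+1}\mid g_i-g_n\rangle,&k\ge n,\\[2pt]-\sum_{i=k}^{n-1}\langle\delta\mathbf a_{i+1}\mid g_n-g_i\rangle,&k<n.\end{cases}$$
Each inner product pairs two elements of $L$, so both expressions are nonpositive. Since also $-g_n\in L$, we get $y_n'\in N_Bz_n'$.

Finally, $\sigma_B=+\infty$ outside $(-L)\times\mathbb R$. For $u$ in this cone and $k\ge n\ge n_2$, we have $\langle z_k'-z_n'\mid u\rangle\le|\psi_k-\psi_n|\,\|u\|$. On bounded subsets of the cone, $\sigma_B$ is therefore the uniform limit of the continuous functions $\max_{n_2\le k\le n}\langle z_k'\mid\cdot\rangle$. Hence $\kappa(B)=0$. ∎

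We can now prove the main result.

**Proposition 4.5.** Let $D\subseteq\mathbb R^m$ be nonempty, closed, and convex. Let $0<d_0<\kappa(D)$ and $\eta>0$.

(i) Suppose that $D$ is semialgebraic or that $\kappa(D)=+\infty$. Then there is a finite-dimensional problem (1) with $Q=0$ and gap $d\in[d_0,d_0+\eta]$, in which $C$ is a translate of $D\times B$ with $\kappa(B)=0$, and there is an initial point for which all $S_n$ are finite and
$$\inf_{n\ge1}S_n>0,\qquad\lim_{n\to\infty}S_n\ge\kappa(D)-d-\eta.$$
In particular, (2) never holds.

(ii) For arbitrary $D$, the same is true with $C$ a translate of $D'\times B$, for some closed convex set $D'$ with $d_H(D,D')\le\eta$.

*Proof.* *Step 1: reduction.* The set $D$ is the product of its lineality space and a closed convex subset of $\operatorname{span}K_D$. We assign zero rows of $A$ and zero iterates to the first factor, and may thus assume $\operatorname{int}K_D\ne\emptyset$.

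Put $\kappa:=\kappa(D)$. If $\kappa=+\infty$, replace $D$ by $D\times\{0\}$; the extra factor will be absorbed into $B$. If $\kappa$ is finite and $D$ is not semialgebraic, replace $D$ by a sufficiently close set from Prop. 3.3(ii). In all cases, Prop. 3.1(ii) and Prop. 3.3 provide a regular vector $\bar y$ whose jump $J:=j_D(\bar y)$ satisfies $J>d_0$ and $J\ge\kappa-\eta/2$.

Translate $D$ so that $\sigma_D(\bar y)=-d_0$. Let $w$, $\nu$, and $\zeta$ be as in (4), and let $E:=\bar y^\perp$. By (5), $\langle\zeta(s)\mid\bar y\rangle\to-d_0$. Differentiating the identity $\sigma_D(s\bar y+w)=\langle\zeta(s)\mid s\bar y+w\rangle$ gives $\langle\zeta'(s)\mid s\bar y+w\rangle=0$, so
$$\langle\zeta'(s)\mid\bar y\rangle=O(s^{-\nu-1}). \tag{12}$$

*Step 2: the directions of the differences.* Put $c:=\alpha d_0$. Choose $n_0$ such that $2^{-n_0}\le c/8$ and such that, for $s\ge cn_0/2$, the regularity properties hold and $|\langle\zeta(s)\mid\bar y\rangle+d_0|\le c/8$.

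The operator $\partial\sigma_D$ has a closed graph and is locally bounded on $\operatorname{int}K_D$. By compactness, for each $n\ge n_0$ there is $\epsilon_n\in\left]0,2^{-n}\right]$ such that
$$s\bar y+w'\in\operatorname{int}K_D\quad\text{and}\quad\partial\sigma_D(s\bar y+w')\subseteq\zeta(s)+2^{-n}\mathbb B \tag{13}$$
whenever $cn/2\le s\le2cn$ and $\|w'-w\|\le\epsilon_n$.

By the definition of $J$, there are points of $K_D$ tending to $\bar y$ along which $\sigma_D\to J-d_0$. Lower semicontinuity allows us to take them in $\operatorname{int}K_D$. Rescaling them and passing to a subsequence, we find $e_k\in E$ with
$$\bar y+e_k\in\operatorname{int}K_D,\qquad\sigma_D(\bar y+e_k)\to J-d_0,\qquad2c\sum_{k>n}\|e_k\|\le\epsilon_n\quad(n\ge n_0). \tag{14}$$

*Step 3: the lengths of the differences.* Let $X:=\prod_{k>n_0}[c/2,2c]$, with the product topology. For $\beta\in X$ and $n\ge n_0$, define
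$$s_n:=cn_0+\sum_{k=n_0+1}^n\beta_k,\qquad w_n:=w-\sum_{k>n}\beta_ke_k,\qquad y_n^D:=s_n\bar y+w_n.$$
These depend continuously on $\beta$. Moreover, (13) applies at $y_n^D$, and
$$\delta y_n^D=\beta_n(\bar y+e_n). \tag{15}$$
Let $F(\beta)$ be the set of all sequences $(h_k-(1-\alpha)h_{k-1})_{k>n_0}$, where $h_n=-\langle z_n^D\mid\bar y\rangle$ for some $z_n^D\in\partial\sigma_D(y_n^D)$. By (13), $|h_n-d_0|\le c/4$, and therefore $F(\beta)\subseteq X$.

The values of $F$ are nonempty and convex. Its graph is closed, by a diagonal subsequence argument using (13) and the closed graph of $\partial\sigma_D$. A map with these properties on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point [Gli52]. We thus obtain $\beta$ and $(z_n^D)$ with
$$y_n^D\in N_Dz_n^D,\qquad\delta s_{n+1}=\beta_{n+1}=h_{n+1}-(1-\alpha)h_n. \tag{16}$$

By (13), $z_n^D=\zeta(s_n)+O(2^{-n})$, so $\beta_n\to c$. By (12), both $\delta h_n$ and $\delta\beta_n$ are $O(n^{-\nu-1})$. By (4), $\delta z_n^D=\beta_n\zeta'(s_n)+O(n^{-\nu-1})$, and hence $(\delta z_n^D)\in\mathcal O_\nu$.

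*Step 4: completion to a run.* Apply Prop. 4.4 to $u_n:=P_Ez_n^D$ and $w_n$, with a small parameter $\eta'$ in place of $\eta$. Regard the first component of $A$ as a map into $\mathbb R^m=E\oplus\mathbb R\bar y$. This adds a zero row, for which (6a) is the equation in (16). Hence $z_n=(z_n^D,z_n')$ and $y_n=(y_n^D,y_n')$ satisfy (6) with $C=D\times B$ for all large $n$. By Prop. 4.2(i), the gap satisfies $d_0\le d\le d_0+2\eta'$.

By (14) and (15), the projection leaves $\delta y_n^D$ unchanged, and $\sigma_D(\delta y_n^D)$ is finite and tends to $\sigma_D(c\bar y)+cJ$. Since $\kappa(B)=0$, all values $\sigma_C(\hat y_n)$ are finite, and they tend to $\sigma_C(\delta y)+cJ$. Therefore
$$S_n\to Jd_0/d-d.$$
For small $\eta'$, this limit is positive and at least $\kappa-d-\eta$, and $d\le d_0+\eta$. Taking a sufficiently late iterate as the initial point completes the proof. ∎

Consider the problems in which $C$ is a translate of $D\times B$ for some $B$ with $\kappa(B)=0$. Let $d^\star(D)$ be the supremum of the gaps of those problems on which (2) never holds, for some initial point and some tolerance. Prop. 4.2 and Prop. 4.5 give the following.

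**Corollary 4.6.** Every nonempty closed convex set $D\subseteq\mathbb R^m$ satisfies $d^\star(D)\le\kappa(D)$. Equality holds if $D$ is semialgebraic or $\kappa(D)=+\infty$. In particular, a semialgebraic set has $d^\star(D)=0$ if and only if it is a Hausdorff limit of sums of a compact convex set and a closed convex cone.

The hypotheses for equality cannot be dropped, and neither can the perturbation in Prop. 4.5(ii). The reason is that long edges of $D$ can force the differences to avoid the jump infinitely often.

**Proposition 4.7.** There is a closed convex set $D\subseteq\mathbb R^3$ with $\kappa(D)=1$ and $d^\star(D)=0$.

*Proof.* *Step 1: the set.* Let $K:=\{(a,b,c)\in\mathcal R:a\ge0\}$, with $\mathcal R$ as in the proof of Prop. 4.3. For $k\ge1$, let $t_k:=16^{-k}$, and define
$$\ell_k(a,b,c):=c-4t_k^{-2}(2b-2t_ka+t_k^2c),\qquad f:=\sup\{0,\ell_1,\ell_2,\dots\}.$$
Let $\phi$ be the concave function on $[0,+\infty[$ that agrees with $\sqrt t$ at $0$ and at the *nodes* $4t_k$, is affine between consecutive nodes, and is constant beyond $4t_1$. Let $\Phi(a,b,c):=c\,\phi(a/c)$, with $\Phi=0$ when $c=0$. This function is concave and continuous on $K$. The function equal to $f-\Phi$ on $K$ and to $+\infty$ elsewhere is sublinear and lower semicontinuous. It is thus the support function of a closed convex set $D$, and $K_D=K$.

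At a point of $K$ with $c>0$ and $\tau:=a/c$, we have $\ell_k\le c\big(1-4(\tau/t_k-1)^2\big)$. Hence $0\le f\le c$ on $K$, and $\ell_k<0$ unless $\tau\in T_k:=[t_k/2,3t_k/2]$. Near a point with $b>0$, only finitely many $\ell_k$ take nonnegative values. So the restriction of $f$ to $K$ is continuous outside the ray $\Gamma:=\{(0,0,c):c>0\}$. Since $f(t_k,t_k^2/2,1)=1$ and $f(0,0,1)=0$, we get $\kappa(D)=1$.

*Step 2: the iterates pause at the nodes.* Consider a run on a strongly infeasible problem in which $C$ is a translate of $D\times B$ with $\kappa(B)=0$. In the rest of the proof, $z_n$ and $y_n=(a_n,b_n,c_n)$ denote the components belonging to $D$, with the translation removed. If $\lim\delta y_n\notin\Gamma$, then $S_n\to-d$ and (2) eventually holds.

Assume therefore that $\lim\delta y_n\in\Gamma$, and let $n$ be large. Then $c_n$ grows linearly, $\tau_n:=a_n/c_n\to0$, and
$$\delta\tau_n=(\delta a_n-\tau_{n-1}\delta c_n)/c_n=o(1/n).$$
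At points of $K$ with $a=0<c$, the derivative of $\sigma_D$ in the direction $(1,1,1)$ is $-\infty$. Since $z_n\in\partial\sigma_D(y_n)$, it follows that $\tau_n>0$.

The outer normal of $K$ at a boundary point $y_n$ is a multiple of $(\tau_n,-1,*)$, and $\nabla\ell_k$ is a positive multiple of $(t_k,-1,*)$. The sum rule therefore gives
$$z_n=(\lambda_n\theta_n-g_n,\,-\lambda_n,\,*).$$
Here $g_n$ is a supergradient of $\phi$ at $\tau_n$, $\lambda_n\ge0$, and $0\le\theta_n\le2\tau_n$, with $\theta_n=\tau_n$ if $\tau_n\notin T:=\bigcup_kT_k$. As $\delta z_n$ is bounded, $\delta\lambda_n=O(1)$ and $\lambda_n=O(n)$.

We claim that $\delta g_n$ is bounded. It vanishes unless the closed interval between $\tau_{n-1}$ and $\tau_n$ contains a node, so suppose that it does. If neither endpoint is in $T$, then
$$\lambda_n\theta_n-\lambda_{n-1}\theta_{n-1}=\tau_n\delta\lambda_n+\lambda_{n-1}\delta\tau_n=o(1).$$
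Otherwise one endpoint is at least twice the other. Both are then at most $2|\delta\tau_n|=o(1/n)$, so $\lambda_n\theta_n$ and $\lambda_{n-1}\theta_{n-1}$ are $o(1)$. In either case the claim follows from the boundedness of $\delta z_n$.

Now $g_n\to+\infty$. For $k\ge2$, the superdifferential of $\phi$ at $4t_k$ is $[\frac25\,4^{k-1},\frac25\,4^k]$, whose length tends to infinity. For each large $k$, two consecutive terms $g_{n-1}$ and $g_n$ must therefore lie in its interior. This forces $\tau_{n-1}=\tau_n=4t_k$, and so $\delta a_n=4t_k\,\delta c_n$.

*Step 3: termination.* Along these indices, let $(\hat a,\hat b,\hat c):=P_{\mathcal R}\delta y_n$. The residual of this projection is $\mu(\hat a,-\hat c,-\hat b)$ with $\mu\ge0$. It tends to zero while $\hat c$ has a positive limit, so $\mu\to0$. Thus $\hat a=\delta a_n/(1+\mu)>0$, and the point is also $P_K\delta y_n$. Moreover, $\hat a/\hat c=4t_k(1+o(1))\notin T$, so $f$ vanishes there. Hence $S_n\to-d$ along these indices, and (2) holds at all sufficiently late ones. ∎

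## 5 Proximal-Point Algorithm

Fix $\gamma>0$. Applied to the optimality conditions of problem (1), the proximal-point algorithm maps $(x_n,y_n)$ to the unique pair $(x_{n+1},y_{n+1})$ for which some $z_{n+1}$ satisfies [BL21, §5]
$$\delta y_{n+1}=\gamma(Ax_{n+1}-z_{n+1}), \tag{17a}$$
$$\delta x_{n+1}=-\gamma(Qx_{n+1}+q+A^*y_{n+1}), \tag{17b}$$
$$y_{n+1}\in N_Cz_{n+1}. \tag{17c}$$

**Proposition 5.1.** The following hold for iteration (17).

(i) Prop. 4.2 (with $\gamma$ in place of $\alpha$), Prop. 4.5, Cor. 4.6, and Prop. 4.7 remain true.

(ii) Prop. 4.3 remains true for the run from $(x_0,y_0)=0$, with the infimum taken over $n>k\ge1$. Criterion (2) fails for all $n\ge2$, and also for $n=1$ if $\varepsilon$ is sufficiently small.

*Proof.* The iterates $(x_n,y_n)$ are unchanged if we replace $\gamma$ by $1$ and $(Q,q,A,C)$ by $(\gamma Q,\gamma q,\gamma A,\gamma C)$. This multiplies $d$, $\kappa$, and $S_n$ by $\gamma$. We may thus assume $\gamma=1$, in which case (17a) is (6a) with $\alpha=1$.

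(i): The sequence $(\delta x_n,\delta y_n)$ converges by [BL21, Cor. 5.2(ii)]. By (17a), $\delta z_n\to\delta z=A\delta x$, and this vector lies in $\operatorname{rec}C$. Since $\delta y\in K_C$, we have $\langle\delta z\mid\delta y\rangle\le0$. Dividing $\langle z_n-z_1\mid y_n\rangle\ge0$ by $n^2$ gives the reverse inequality. Dividing (17b) by $n$ gives $Q\delta x+A^*\delta y=0$. Hence $\langle Q\delta x\mid\delta x\rangle=0$, and Fact 4.1 follows.

The sequence $Qx_n+A^*y_n$ converges by (17b), so the proof of Prop. 4.2 applies. The proof of Prop. 4.7 uses only Fact 4.1, Prop. 4.2, and the normal cone inclusion.

The proof of Prop. 4.5 uses (6b) only in Step 1 of Prop. 4.4. We replace that step by
$$\begin{aligned}
x_n&:=u_n+\delta w_n,& b_n&:=w-w_n-\delta x_n,& a_n&:=x_n-\delta b_n,\\
\chi_n&:=n^{-\nu/2},& \delta\xi_n&:=\chi_n,& t_n&:=\xi_n+\delta\chi_n.
\end{aligned}$$
These sequences satisfy (17a), (17b), and (10). The remaining steps apply with $\alpha=1$.

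(ii): Take the data of Prop. 4.3 with $\alpha=1$, the same expressions for $x_n$ and $z_n$, and $y_n=nd\,\bar y+t_nw$. Relations (17a) and (17b) again reduce to (8), now with $(\xi_0,t_0)=(\theta/2,0)$. Thus $t_n=\theta n3^{-n-1}$, which lies in $\left]0,\theta\right]$ and decreases strictly for $n\ge1$. The rest of the argument is unchanged. For $n=1$ we have $A^*\hat y_1=2\theta/9\neq0$, so the first inequality in (2) fails for small $\varepsilon$. ∎

Prop. 4.2(i) and Prop. 5.1(i) establish [BL21, Cor. 4.2(vi) & Cor. 5.2(vi)], which are the only statements through which (3) is used there. The convergence of the differences to certificates is therefore unaffected by Prop. 3.2.

**Remark 5.2.** The lower bounds concern criteria that evaluate $\sigma_C$ at $\delta y_n$ or at its projection. They do not cover a criterion that searches a neighborhood of $\delta y_n$ for a certificate. In Prop. 4.5, the set $B$ and the initial point depend on the algorithm and its parameter, and $B$ need not be semialgebraic.

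**Remark 5.3.** The authors in [ADLL24] recommend testing normalized iterates alongside differences, in order to detect infeasibility sooner. For general convex sets, this choice can decide whether infeasibility is detected at all. By Prop. 4.2(iii), testing $y_n$ always succeeds on strongly infeasible problems, and $\sigma_C(y_n)=\langle z_n\mid y_n\rangle$ costs one inner product. By Prop. 4.3, testing $\frac1n(y_n-y_0)$ may never succeed.
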